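# SECOND ORDER NECESSARY CONDITIONS WITH ONE MULTIPLIER FOR MANY DIRECTIONS: A SHARP ENTROPY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the second order necessary condition of Ben-Tal and Zowe the multipliers change with the critical direction. We prove a theorem in topological vector spaces which contains theirs. If the second order sets are controlled by $m$ bounded quadratic functions of the direction, it also limits the amount by which a single multiplier violates the Legendre inequality on a subspace of directions. The bound is an entropy and does not depend on the dimension.

For twice differentiable programs in Hilbert space with regular equality constraints, $m-1$ active inequalities and normalized second derivatives, we obtain a Fritz John multiplier whose Hessian on the critical subspace has negative eigenvalues with sum of squares at most $4\log m$. The constant 4 is best possible; the known index theorems give a bound of order $m$. A second theorem gives an averaged bound on the whole critical cone.

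**Key words and phrases:** second order necessary conditions; nondifferentiable optimization; direction independent multipliers; index of the Lagrangian; entropy.

**Table of contents**

1. Introduction
2. The general necessary conditions
3. Convex cones above the image of a quadratic map
4. The proof of Theorems 2.1 and 2.2 and some remarks
5. Computation of quadratic models
6. Differentiable problems with general cones
7. The mathematical programming problem
8. Three examples
9. Summary of the conditions
10. References

## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in -K,\quad h(x)=0. \tag{P}$$

The maps $f:X\to U$, $g:X\to V$, $h:X\to W$ act continuously between real topological vector spaces. The convex cones $C\subset U$ and $K\subset V$ have interior points, $C\cap -C=\{0\}$, and $U\ne\{0\}$. A feasible point $x_0$ is *optimal* if no feasible $x$ in some neighborhood of $x_0$ satisfies $f(x)-f(x_0)\in -C\setminus\{0\}$. The case of a real objective and finitely many real inequalities is denoted by (MP).

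The main theorem of BEN-TAL–ZOWE [10, Theorem 2.1] assigns to each regular critical direction a multiplier satisfying an Euler–Lagrange equation and a Legendre inequality. Conditions of this type were developed further by KAWASAKI [16], COMINETTI [12], GFRERER [13], GFRERER–YE–ZHOU [14] and OUYANG–YE–ZHANG [20]. In general the multiplier depends on the direction. This cannot be avoided even under the Mangasarian–Fromovitz condition; see the example in [8].

Two kinds of results describe what one multiplier can do. Under restrictions on the multiplier set or on ranks, one multiplier serves the whole critical subspace; see YUAN [22], BACCARI–TRAD [6], MASCARENHAS [17] and ANDREANI–HAESER–DA ROSA–SILVEIRA [2]. Without such restrictions there are the index theorems of MILYUTIN [18], AGRACHEV (see [1]) and ARUTYUNOV [3], refined in [4, 5]. They provide multipliers whose Hessian has finitely many negative squares. The explicit bounds count constraints, or the corank of their derivative, and so grow linearly with the number of constraints.

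In this paper the theorem of [10] is strengthened by an estimate of a different kind. When the dependence on the direction is governed by $m$ quadratic functions of norm at most one, the total violation of the Legendre inequality on a subspace, suitably measured, is at most $2\log m$ (Theorem 2.1). The measure of violation that we use is the largest possible. Theorem 2.2 treats cones of directions, about which an index says nothing. For smooth programs with regular equalities which satisfy the second order sufficient condition with margin $\gamma$, the index bound of order $m$ is replaced by $36\gamma^{-2}\log m$ (Theorem 7.1).

The gain lies in the information on the multipliers. For smooth problems our conditions reject no point that passes the test of [10] in every direction. They also do not replace the exact index theorems when there is no margin or when the equality constraints are degenerate.

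Random points have been used to compare a quadratic map with its convex relaxation, at a logarithmic loss, by NEMIROVSKI–ROOS–TERLAKY [19], BEN-TAL–NEMIROVSKI–ROOS [9] and HE–LUO–NIE–ZHANG [15]. BARVINOK [7] measured the nonconvexity of the image of positive definite forms by relative entropy. We borrow this randomization. The new points are an additive estimate for arbitrary indefinite forms with the exact constant, its counterpart on cones, and their use in the multiplier rule.

## 2. The general necessary conditions

We first recall the second order sets of [10] at the point $x_0$. For $d\in X$, a vector $z$ belongs to $Q_f(d)$ if there is $u\in\operatorname{int}C$ such that

$$f(x_0+td+t^2z')-f(x_0)\in -t^2u-C$$

for all $z'$ in a neighborhood of $z$ and all $t$ in an interval $(0,T]$. The set $Q_g(d)$ is defined in the same way by $g(x_0+td+t^2z')\in -t^2v-K$ with $v\in\operatorname{int}K$. Finally, $z\in V_h(d)$ if $h(x_0+td+t^2z(t))=0$ for small $t>0$, with some $z(t)\to z$. We write $\delta^*(l|S)=\sup_{z\in S}lz$.

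Theorem 2.1 of [10] says the following. If $x_0$ is optimal, $d$ is critical, and the three sets are nonempty and convex, then there are $l_f,l_g,l_h\in X^*$, not all zero, with

$$l_f+l_g+l_h=0, \tag{2.1}$$

$$\delta^*(l_f|Q_f(d))+\delta^*(l_g|Q_g(d))+\delta^*(l_h|V_h(d))\le 0. \tag{2.2}$$

To compare different directions we need a description of how the sets vary. Inequalities in $\mathbb R^m$ are componentwise. For $S\subset X\times\mathbb R^m$ put $S(\eta)=\{z:(z,\eta)\in S\}$.

A *quadratic model at $d$* consists of the following data:

- a convex cone $D\subset X$ containing $0$, and an inner product on $\operatorname{span}D$, which need not be related to the topology of $X$;
- functions $q_k(y)=2b_k(y)+A_k(y,y)$, $k=1,\dots,m$, on $\operatorname{span}D$, where $b_k$ is linear and bounded, $A_k$ is symmetric and bilinear, and
$$|A_k(y,y)|\le\|y\|^2; \tag{2.3}$$
- nonempty open convex sets $S_f,S_g\subset X\times\mathbb R^m$ and a nonempty convex set $S_h\subset X$.

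We require that $S_f(\eta)\subset S_f(\eta')$ and $S_g(\eta)\subset S_g(\eta')$ whenever $\eta'\le\eta$. We also require that for each $y\in D$ there is $\zeta\in X$ with

$$S_f(q(y))+\zeta\subset Q_f(d+y),\quad S_g(q(y))+\zeta\subset Q_g(d+y),\quad S_h+\zeta\subset V_h(d+y). \tag{2.4}$$

The model is *exact* if these inclusions are equalities. For bounded forms, (2.3) is achieved by scaling the inner product. Under the hypotheses of [10] a model always exists (Remark 1 in Section 4); richer ones are computed in Section 5.

A *multiplier* of the model is a nonzero tuple $(l_f,l_g,l_h,\lambda_f,\lambda_g)\in (X^*)^3\times(\mathbb R^m_+)^2$ such that (2.1) holds and $\lambda:=\lambda_f+\lambda_g$ is zero or a probability vector. Its *Legendre value* is

$$\sigma=\delta^*((l_f,\lambda_f)|S_f)+\delta^*((l_g,\lambda_g)|S_g)+\delta^*(l_h|S_h).$$

Put $A_\lambda=\sum_k\lambda_kA_k$ and $H(\lambda)=-\sum_k\lambda_k\log\lambda_k$. Logarithms are natural and $0\log0=0$, so $H(\lambda)\le\log m$. For $0\le s\le1$ let

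$$\psi(s)=\tfrac12\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big].$$

This function is increasing and convex, and $\psi(s)\ge s^2/2$. Let $N=D\cap-D$ and $a_-=\max\{0,-a\}$. For a symmetric form $A$ and $0\le\theta\le1$ define

$$\Psi_\theta(A)=\sup\sum_j\psi\big(\min\{\theta,A(y_j,y_j)_-\}\big),$$

the supremum being taken over all finite orthonormal systems $(y_j)$ in $N$. For $\theta>0$ it vanishes exactly when $A$ is nonnegative on $N$.

**Theorem 2.1** *Let $x_0$ be optimal for (P), let a quadratic model at $d$ be given, and let $0\le\theta<1$. Then there is a multiplier which satisfies the Legendre inequality*

$$\sigma\le\frac{\theta}{1-\theta}\sum_{k=1}^m\lambda_k\|b_k\|^2 \tag{2.5}$$

*and the entropy inequality*

$$\Psi_\theta(A_\lambda)\le 2H(\lambda). \tag{2.6}$$

*If all $b_k$ vanish, then $\theta=1$ is also allowed, with (2.5) read as $\sigma\le0$.*

For the whole cone $D$ we have an averaged estimate. Put

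$$e(m,r)=80\Big(\frac{2\log 2m}{r}\Big)^{1/3}.$$

**Theorem 2.2** *Let $x_0$ be optimal for (P), and let a quadratic model at $d$ with all $b_k=0$ be given. For every integer $r\ge1$ there is a multiplier with $\sigma\le0$ and*

$$\frac1r\sum_{j=1}^rA_\lambda(y_j,y_j)\ge-e(m,r)\quad\text{for all orthonormal } y_1,\dots,y_r\in D. \tag{2.7}$$

The proofs are given in Section 4. Section 8 shows that $\psi$ and the exponent of $r$ cannot be improved, and that the right side of (2.5) cannot be replaced by zero.

## 3. Convex cones above the image of a quadratic map

The set $q(D)+\mathbb R^m_+$ need not be convex. We show that it contains large convex subsets. The exact constant comes from the following inequality.

**Lemma 3.1** *Let $A$ and $Y$ be real symmetric matrices, with $-I\preceq A\preceq I$ and $Y$ positive definite. Put $G=\tanh Y$. Then $\det(I-GA)>0$ and*

$$-\log\det(I-GA)\le\operatorname{tr}AY+\operatorname{tr}\log\cosh Y .$$

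**Proof:** We have $0\prec G\prec I$. The determinant equals that of the positive definite matrix $I-G^{1/2}AG^{1/2}$. Hence the left side is convex in $A$, while the right side is affine. By diagonalization, $A$ is a convex combination of symmetric orthogonal matrices. We may therefore assume that $A=\operatorname{diag}(I,-I)$, where one block may be absent.

Write $G$ in the corresponding blocks. Then

$$\begin{aligned}\det(I-GA)&=\det(I-G_{11})\,\det\big(I+G_{22}+G_{21}(I-G_{11})^{-1}G_{12}\big)\\&\ge\det(I-G_{11})\,\det(I+G_{22}).\end{aligned}$$

For a unit vector $v$, Jensen's inequality gives $\log(1\pm\langle Gv,v\rangle)\ge\langle\log(I\pm G)v,v\rangle$. Summing over orthonormal eigenbases of $G_{11}$ and $G_{22}$ we get

$$\log\det(I-GA)\ge\tfrac12\operatorname{tr}\big[(I+A)\log(I-G)\big]+\tfrac12\operatorname{tr}\big[(I-A)\log(I+G)\big].$$

It remains to insert $\log(I\pm G)=\pm Y-\log\cosh Y$. qed

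In the next two lemmas $D$, $N$ and $q$ are as in Section 2. The sets $S_f,S_g,S_h$ play no role.

**Lemma 3.2** *Let $\theta$ be as in Theorem 2.1. Put $\beta_k=\theta(1-\theta)^{-1}\|b_k\|^2$, with $\beta=0$ if all $b_k$ vanish. There is a convex cone $\Gamma\subset\mathbb R^m$, containing $0$, such that*

*(i) for each $\eta\in\Gamma$ there is $y\in N$ with $q(y)\le\beta+\eta$;*

*(ii) every probability vector $\lambda$ with $\lambda\cdot\eta\ge0$ on $\Gamma$ satisfies (2.6).*

**Proof:** Let $\mathcal Y$ consist of $0$ and all operators $Y=\sum_js_j\langle y_j,\cdot\rangle y_j$, where $(y_j)$ is a finite orthonormal system in $N$, $s_j>0$ and $\tanh s_j\le\theta$. This set is convex. Write $\operatorname{tr}A_kY=\sum_js_jA_k(y_j,y_j)$. For $Y\in\mathcal Y$ and a strictly positive probability vector $\pi$ put

$$c_k(Y,\pi)=\operatorname{tr}A_kY+\operatorname{tr}\log\cosh Y-2\log\pi_k .$$

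The trace of a convex function of a symmetric matrix is convex in the matrix, and any two elements of $\mathcal Y$ act in a common finite dimensional subspace. Hence $c_k$ is convex in $(Y,\pi)$, and

$$\Gamma=\{0\}\cup\{\eta:\ \eta\ge\tau c(Y,\pi)\text{ for some }\tau>0,\ Y,\ \pi\}$$

is a convex cone.

(i) Let $\eta\ge\tau c(Y,\pi)$. If $\eta=0$ or $Y=0$, take $y=0$. Otherwise restrict everything to the range of $Y$ and put $G=\tanh Y$. Let $y$ be a centered Gaussian vector with covariance $\tau G$. Since $G^{-1}-A_k\succ0$, completing the square gives

$$\mathbb E\exp\frac{q_k(y)}{2\tau}=\det(I-GA_k)^{-1/2}\exp\frac{\langle(G^{-1}-A_k)^{-1}b_k,b_k\rangle}{2\tau}.$$

The last numerator is at most $\beta_k$, because $G^{-1}-A_k\succeq(\theta^{-1}-1)I$. By Lemma 3.1,

$$\mathbb E\sum_k\exp\frac{q_k(y)-\beta_k-\tau c_k(Y,\pi)}{2\tau}\le\sum_k\pi_k=1 .$$

For some realization of $y$ the sum is at most 1. Then no exponent is positive, so $q(y)\le\beta+\eta$.

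(ii) Letting $\pi\to\lambda$ in $\lambda\cdot c(Y,\pi)\ge0$ gives

$$-\operatorname{tr}A_\lambda Y-\operatorname{tr}\log\cosh Y\le2H(\lambda)\quad\text{for }Y\in\mathcal Y .$$

We may assume $\theta>0$. Let $(y_j)$ be orthonormal in $N$ with $\mu_j:=-A_\lambda(y_j,y_j)>0$. Choose $0<t_j<\min\{\theta,\mu_j\}$ and $s_j=\operatorname{artanh}t_j$. Then

$$2H(\lambda)\ge\sum_j\big[\mu_j\operatorname{artanh}t_j+\tfrac12\log(1-t_j^2)\big]\ge\sum_j\psi(t_j),$$

since $\psi(t)=t\operatorname{artanh}t+\frac12\log(1-t^2)$. Now let $t_j\to\min\{\theta,\mu_j\}$. qed

A Gaussian vector does not stay in a cone. For cones we use sums of sampled directions, as in Maurey's empirical method, together with the usual decoupling by a random partition (see [21] for both).

Let $|\cdot|$ be the maximum norm on $\mathbb R^m$, let $\kappa=\sqrt{2\log2m}$, and let $\varepsilon=(\varepsilon_j)$ be independent symmetric signs. We need two standard facts. For vectors $w_1,\dots,w_m\in\mathbb R^n$,

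$$\mathbb E\max_k|w_k\cdot\varepsilon|\le\kappa\max_k\|w_k\|_2 \tag{3.1}$$

([11, Section 2.5]). For independent integrable random vectors $a_j\in\mathbb R^m$, independent of $\varepsilon$,

$$\mathbb E\Big|\sum_j(a_j-\mathbb Ea_j)\Big|\le2\,\mathbb E\Big|\sum_j\varepsilon_ja_j\Big| \tag{3.2}$$

([21, Section 6.4]).

**Lemma 3.3** *Suppose all $b_k$ vanish, and let $r\ge1$ be an integer. There is a convex cone $\Gamma\subset\mathbb R^m$, containing $0$, such that*

*(i) for each $\eta\in\Gamma$ there is $y\in D$ with $q(y)\le\eta$;*

*(ii) every probability vector $\lambda$ with $\lambda\cdot\eta\ge0$ on $\Gamma$ satisfies (2.7).*

**Proof:** Write $A=(A_1,\dots,A_m)$. By (2.3) and polarization, $|A(x,y)|\le\|x\|\|y\|$. Let $\Gamma$ be the convex cone generated by $0$ and the vectors

$$\frac1r\sum_{j=1}^rA(y_j,y_j)+e(m,r)\mathbf 1,\qquad y_1,\dots,y_r\in D\text{ orthonormal}.$$

Then (ii) is clear. By homogeneity it suffices to prove (i) for a convex combination $\eta$ of these vectors. Thus $\eta=\mathbb EA(v,v)+e(m,r)\mathbf 1$, where $v$ is a random unit vector of $D$ with finitely many values. Bessel's inequality gives

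$$\mathbb E\langle v,x\rangle^2\le\|x\|^2/r\quad\text{for all }x. \tag{3.3}$$

In particular $\bar v=\mathbb Ev$ satisfies $\|\bar v\|^2\le1/r$.

If $\kappa^2>r$, then $\eta\ge0$ and $y=0$ will do. Otherwise put $n=\lceil(\kappa r)^{2/3}\rceil$, so that $n\le r$ and $n\le2(\kappa r)^{2/3}$. Take independent copies $v_1,\dots,v_n$ of $v$, and put $\xi_j=v_j-\bar v$ and $y=n^{-1/2}\sum_jv_j\in D$. Then

$$n\big(q(y)-\mathbb EA(v,v)\big)=R_1+R_2+R_3+R_4,$$

where

$$R_1=\sum_j\big(A(v_j,v_j)-\mathbb EA(v,v)\big),\qquad R_2=n(n-1)A(\bar v,\bar v),$$

$$R_3=2(n-1)\sum_jA(\xi_j,\bar v),\qquad R_4=\sum_{i\ne j}A(\xi_i,\xi_j).$$

By (3.1) and (3.2), $\mathbb E|R_1|\le2\kappa\sqrt n$. Also $|R_2|\le n^2/r$.

For the other two terms define $Ta=\sum_ja_jv_j$ for $a\in\mathbb R^n$. Write $T=T_1+T_2$, where $T_1$ arises from $T$ by replacing each singular value $s$ by $\min\{s,1\}$. Then $\|T_1\|\le1$. Since $(s-1)^2\le(s^2-1)^2$, (3.3) gives for the Hilbert–Schmidt norm

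$$\mathbb E\|T_2\|_{HS}^2\le\mathbb E\|T^*T-I\|_{HS}^2=\sum_{i\ne j}\mathbb E\langle v_i,v_j\rangle^2\le n^2/r .$$

For $J\subset\{1,\dots,n\}$ let $\varepsilon_J$ be the sign vector with its entries outside $J$ replaced by zero. Then

$$\mathbb E\|T\varepsilon_J\|^2\le n,\qquad\mathbb E\|T_2\varepsilon_J\|^2\le n^2/r\le n,\qquad\mathbb E_{\varepsilon_J}|A(T_1\varepsilon_J,x)|\le\kappa\|x\|. \tag{3.4}$$

The last estimate is (3.1), with the sample and $x$ held fixed. From (3.2) and (3.4),

$$\mathbb E|R_3|\le4n\,\mathbb E|A(T\varepsilon,\bar v)|\le\frac{4n}{\sqrt r}\Big(\kappa+\frac n{\sqrt r}\Big)\le4\kappa\sqrt n+\frac{4n^2}r .$$

The term $R_4$ is four times the average, over all subsets $J$ with complement $J'$, of $A(\sum_J\xi_i,\sum_{J'}\xi_j)$. Apply (3.2) conditionally, first to the indices in $J$ and then to those in $J'$. This yields

$$\mathbb E|R_4|\le16\max_J\mathbb E|A(T\varepsilon_J,T\varepsilon_{J'})| .$$

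We split

$$A(T\varepsilon_J,T\varepsilon_{J'})=A(T_1\varepsilon_J,T\varepsilon_{J'})+A(T_2\varepsilon_J,T_1\varepsilon_{J'})+A(T_2\varepsilon_J,T_2\varepsilon_{J'}).$$

The vectors $\varepsilon_J$ and $\varepsilon_{J'}$ are independent. By (3.4), the three terms have mean norms at most $\kappa\sqrt n$, $\kappa\sqrt n$ and $n^2/r$. Altogether

$$\mathbb E\big|q(y)-\mathbb EA(v,v)\big|\le\frac{38\kappa}{\sqrt n}+\frac{21n}r\le80\Big(\frac{\kappa^2}r\Big)^{1/3}=e(m,r).$$

Hence $q(y)\le\eta$ for some realization. qed

## 4. The proof of Theorems 2.1 and 2.2 and some remarks

We use the following separation result, [10, Lemma 3.3]. Let $S_1,S_2,S_3$ be nonempty convex subsets of a real topological vector space, the first two open, with no common point. Then there are continuous linear functionals $l_1,l_2,l_3$, not all zero, with $\sum l_i=0$ and $\sum\delta^*(l_i|S_i)\le0$.

**Proof of Theorem 2.1:** As in [10, (4.1)], optimality implies

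$$Q_f(d')\cap Q_g(d')\cap V_h(d')=\emptyset\quad\text{for every }d'\in X. \tag{4.1}$$

Indeed, a common point $z$ would give feasible points $x(t)=x_0+td'+t^2z(t)\to x_0$ with $f(x(t))-f(x_0)\in-\operatorname{int}C$, and $0\notin\operatorname{int}C$.

Take $\beta$ and $\Gamma$ from Lemma 3.2. We claim that

$$S_f\cap S_g\cap\big(S_h\times(\beta+\Gamma)\big)=\emptyset .$$

Suppose $(z,\eta)$ lies in this intersection. By Lemma 3.2 (i), $q(y)\le\eta$ for some $y\in N$. By monotonicity, $z\in S_f(q(y))\cap S_g(q(y))\cap S_h$. Then (2.4) contradicts (4.1) for $d'=d+y$.

Separation in $X\times\mathbb R^m$ now gives functionals $(l_f,\lambda_f)$, $(l_g,\lambda_g)$, $(l_h,-\lambda)$, not all zero and with sum zero, such that

$$\sigma-\lambda\cdot\beta-\inf_{\eta\in\Gamma}\lambda\cdot\eta\le0 .$$

The sets are nonempty, so every support value here is finite. Monotonicity of $S_f$ and $S_g$ therefore forces $\lambda_f,\lambda_g\ge0$. Since $\Gamma$ is a cone, $\lambda\cdot\eta\ge0$ on $\Gamma$ and the infimum is zero. This proves (2.5). If $\lambda=0$, then (2.6) is trivial. Otherwise we divide the tuple by $\sum_k\lambda_k$ and apply Lemma 3.2 (ii). qed

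**Proof of Theorem 2.2:** Repeat the argument with $\beta=0$, with the cone of Lemma 3.3, and with $y\in D$. qed

**Remark 1.** Theorem 2.1 contains the main theorem of [10]. If $Q_f(d)$, $Q_g(d)$, $V_h(d)$ are nonempty and convex, take

$$D=\{0\},\quad m=1,\quad S_f=Q_f(d)\times\mathbb R,\quad S_g=Q_g(d)\times\mathbb R,\quad S_h=V_h(d).$$

The sets $Q_f(d)$ and $Q_g(d)$ are open by definition, so this is a model. Finiteness of $\sigma$ forces $\lambda_f=\lambda_g=0$. Thus $l_f,l_g,l_h$ are not all zero, and (2.5) becomes (2.2).

**Remark 2.** In any model, $l_f,l_g,l_h$ are not all zero if $\sigma\le0$ and $S_f(0)$, $S_g(0)$ are nonempty. For otherwise $\lambda\neq0$, and the openness of $S_f$ and $S_g$ would give $\sigma>0$.

**Remark 3.** For an exact model, (2.1) and (2.4) show that for every $y\in D$

$$\delta^*(l_f|Q_f(d+y))+\delta^*(l_g|Q_g(d+y))+\delta^*(l_h|V_h(d+y))\le\sigma-\lambda\cdot q(y). \tag{4.2}$$

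So the theorems control the inequality (2.2) in the other directions, with the same functionals.

Suppose in addition that all $b_k$ vanish, and take $\theta=1$. Then one triple $(l_f,l_g,l_h)$ has the following property for all $0<a\le1$ at once: the left side of (4.2) is at most $a\|y\|^2$ on a subspace of $N$ of codimension at most $4a^{-2}\log m$. Indeed, by (2.6) a subspace of $N$ on which $A_\lambda+aI$ is negative definite has dimension at most $2H(\lambda)/\psi(a)$. This form is nonnegative on the $(A_\lambda+aI)$-orthogonal complement of a maximal such subspace.

## 5. Computation of quadratic models

We begin with a nondifferentiable class in arbitrary topological vector spaces.

**Proposition 5.1** *Let $x_0=0$, $h=0$, and*

$$f(x)=\varphi(x,q(x)),\qquad g(x)=\chi(x,q(x)),$$

*where $q(x)=(A_k(x,x))_{k\le m}$ is continuous on $X$. Suppose $\varphi$ and $\chi$ are continuous and positively homogeneous, and that they are convex, and nondecreasing in the second argument, for the orders given by $C$ and $K$. Let $D$ be a subspace with an inner product satisfying (2.3), such that $\varphi(z+y,\eta)=\varphi(z,\eta)$ and $\chi(z+y,\eta)=\chi(z,\eta)$ for $y\in D$. If the sets*

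$$S_f=\varphi^{-1}(-\operatorname{int}C),\qquad S_g=\chi^{-1}(-\operatorname{int}K)$$

*are nonempty, then together with $S_h=X$ they form an exact model at $d=0$.*

**Proof:** Openness, convexity and monotonicity are immediate. For $y\in D$,

$$f(ty+t^2z)=t^2\varphi(z,q(y+tz)).$$

If $\varphi(z,q(y))=-2u$ with $u\in\operatorname{int}C$, continuity gives $z\in Q_f(y)$. Conversely, if $z\in Q_f(y)$, then letting $t\to0$ gives $\varphi(z,q(y))\in-u-\operatorname{cl}C\subset-\operatorname{int}C$ for some $u\in\operatorname{int}C$. The same argument applies to $g$. So (2.4) holds with equalities and $\zeta=0$. qed

Up to a constant in the objective, the example in [10, Section 10] belongs to this class. There $q=(x_1^2+x_2^2,\,-x_2^2)$, $\varphi=-2z_1+\eta_1$ and $\chi=|z_1|+\eta_2/k$.

Next we consider (MP) under the following assumption. From now on all derivatives are taken at $x_0$.

**(S)** $X$ is a Hilbert space, $W$ is a Banach space, the data are twice Fréchet differentiable, and $h'$ is onto.

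Put $g_1=f-f(x_0)$ and let $g_2,\dots,g_m$ be the active inequality constraints. The critical cone is

$$D=\{d:\ g_k'd\le0\text{ for }k=1,\dots,m,\ h'd=0\},$$

and $N=D\cap-D$ is the critical subspace. Let $R$ be a bounded linear right inverse of $h'$ and put

$$M_k=g_k''-g_k'Rh''.$$

Without equality constraints, $M_k=g_k''$. We scale the inner product so that

$$|M_k(x,x)|\le\|x\|^2\quad\text{on }\operatorname{span}D,\qquad k=1,\dots,m. \tag{5.1}$$

**Proposition 5.2** *Assume (S) and (5.1), and let $d\in D$. Put $q_k(y)=2M_k(d,y)+M_k(y,y)$ and $S_h=\ker h'$. Let $S_f$ be given by the inequality*

$$2g_k'z+M_k(d,d)+\eta_k<0 \tag{5.2}$$

*for $k=1$, and $S_g$ by the same inequalities for $k=2,\dots,m$. These data form a model at $d$ on the whole critical cone.*

**Proof:** Only (2.4) needs a proof. Let $y\in D$, $d'=d+y$ and $\zeta=-\frac12Rh''(d',d')$. For $\eta=q(y)$, (5.2) reads

$$g_k'(z+\zeta)+\tfrac12g_k''(d',d')<0 .$$

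Since $g_k'd'\le0$, Taylor's formula gives the first two inclusions. The inactive constraints stay negative by continuity. The third inclusion follows from the second order Ljusternik theorem [10, Proposition 7.2], which under (S) states that $V_h(d')=\{z:h'z+\frac12h''(d',d')=0\}$ whenever $h'd'=0$. qed

## 6. Differentiable problems with general cones

For a general cone, the number of constraints is replaced by a covering number. In this section $X,W$ are Banach spaces, $U,V$ are normed, the data are twice Fréchet differentiable, $h'$ is onto, and $x_0$ is optimal. As in [10, (8.1)] we take

$$D=\{d:\ f'd\in-C,\ g'd\in-\operatorname{cone}(K+g(x_0)),\ h'd=0\}.$$

Fix $u_0\in\operatorname{int}C$ and $v_0\in\operatorname{int}K$. Let $\mathcal M$ be the set of all $p=(u^*,v^*,w^*)$ with $u^*\ge0$ on $C$, $v^*\ge0$ on $K$, and

$$u^*u_0+v^*v_0=1,\qquad v^*g(x_0)=0,\qquad u^*f'+v^*g'+w^*h'=0 .$$

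This set is convex and weak* closed. It is bounded, because $u_0,v_0$ are interior points and $h'$ is open. Hence it is weak* compact.

Put $L_p=u^*f''+v^*g''+w^*h''$. For surjective $h'$, [10, Theorem 8.2] states that

$$\max_{p\in\mathcal M}L_p(x,x)\ge0\quad\text{for all }x\in D. \tag{6.1}$$

**Theorem 6.1** *In this setting, let $\operatorname{span}D$ carry an inner product and symmetric forms $M_1,\dots,M_m$ satisfying (5.1), and let $\rho\ge0$. Suppose that for each $p\in\mathcal M$ there is a probability vector $\lambda$ with*

$$L_p\preceq M_\lambda\preceq L_p+\rho I\quad\text{on }\operatorname{span}D. \tag{6.2}$$

*(i) For every $d\in D$ and $0\le\theta<1$ there is $p\in\mathcal M$ with*

$$L_p(d,d)\ge-\Big(\rho+\frac\theta{1-\theta}\Big)\|d\|^2,\qquad\Psi_\theta(L_p+\rho I)\le2\log m .$$

*There is also $p\in\mathcal M$ with $\Psi_1(L_p+\rho I)\le2\log m$.*

*(ii) For every $r\ge1$ there is $p\in\mathcal M$ with $\frac1r\sum_jL_p(y_j,y_j)\ge-\rho-e(m,r)$ for all orthonormal $y_1,\dots,y_r\in D$.*

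*(iii) Suppose $\max_pL_p(x,x)\ge\gamma\|x\|^2$ on $D$, where $\rho<\gamma\le1$. Then for every $d\in D$ there is $p\in\mathcal M$ such that $L_p(d,d)\ge0$ and every subspace of $N$ on which $L_p\preceq0$ has dimension at most $36(\gamma-\rho)^{-2}\log m$.*

**Proof:** Let $\Lambda$ be the set of probability vectors which satisfy (6.2) with some $p\in\mathcal M$. It is the projection of a compact convex set of pairs $(p,\lambda)$, so it is compact and convex. By (6.1),

$$\max_{\lambda\in\Lambda}M_\lambda(x,x)\ge0\quad\text{on }D. \tag{6.3}$$

(i) Apply Lemma 3.2 to $q_k(y)=2M_k(d,y)+M_k(y,y)$, for which $\|b_k\|\le\|d\|$. Put $a_k=M_k(d,d)$. By Lemma 3.2 (i) and (6.3) at $x=d+y$,

$$\max_{\lambda\in\Lambda}\lambda\cdot(a+\beta+\eta)\ge0\quad\text{for all }\eta\in\Gamma .$$

By the minimax theorem, one $\lambda\in\Lambda$ satisfies $\lambda\cdot(a+\beta+\eta)\ge0$ for all $\eta\in\Gamma$. Since $\Gamma$ is a cone, $\lambda\cdot(a+\beta)\ge0$ and $\lambda\cdot\eta\ge0$ on $\Gamma$. Therefore

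$$M_\lambda(d,d)\ge-\frac\theta{1-\theta}\|d\|^2,\qquad\Psi_\theta(M_\lambda)\le2\log m. \tag{6.4}$$

Now choose $p$ as in (6.2). For $d=0$ the argument allows $\theta=1$.

(ii) Argue in the same way with $d=0$ and Lemma 3.3.

(iii) The forms $\tilde M_k=\frac12(M_k-\gamma I)$ satisfy (5.1) and (6.3), which is all that the proof of (6.4) used. Take $\theta=(\gamma-\rho)/3$, so that $\theta/(1-\theta)\le(\gamma-\rho)/2$. Let $\lambda\in\Lambda$ satisfy (6.4) for $\tilde M$, and let $p$ correspond to $\lambda$. Then

$$L_p(d,d)\ge2\tilde M_\lambda(d,d)+(\gamma-\rho)\|d\|^2\ge0 .$$

A unit vector $y$ with $L_p(y,y)\le0$ has $\tilde M_\lambda(y,y)\le(\rho-\gamma)/2\le-\theta$. So an orthonormal system of $n$ such vectors in $N$ satisfies $n\theta^2/2\le2\log m$. qed

**Remark.** Consider a real objective, no equality constraints, and the cone $K$ of positive semidefinite $n\times n$ matrices, with $u_0=1$ and $v_0=I$. Suppose $|f''(x,x)|$ and the spectral norm of $g''(x,x)$ are at most $\frac12\|x\|^2$. Every $L_p$ is a convex combination of $f''$ and of forms $a^Tg''a$ with unit vectors $a\in\mathbb R^n$.

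For $0<\rho\le1$, restrict $a$ to a $\rho/2$-net of the sphere and add $\frac\rho2I$ to each form. This gives (6.2) with $m\le1+(1+4/\rho)^n$. With $\rho=\gamma/2$, the bound in (iii) is of order $n\gamma^{-2}\log(2/\gamma)$, whereas $\dim V=n(n+1)/2$.

## 7. The mathematical programming problem

We return to the notation of Proposition 5.2. A *Fritz John multiplier* is a pair $(\lambda,w^*)$, where $\lambda$ is a probability vector and $\sum_k\lambda_kg_k'+w^*h'=0$. Its Hessian is $L=\sum_k\lambda_kg_k''+w^*h''$. Composing the multiplier equation with $R$ gives $w^*=-\sum_k\lambda_kg_k'R$. Hence $L=M_\lambda$.

**Theorem 7.1** *Let $x_0$ be optimal for (MP), with $m-1$ active inequalities. Assume (S) and (5.1).*

*(i) For every $d\in D$ and $0\le\theta<1$ there is a Fritz John multiplier with*

$$L(d,d)\ge-\frac\theta{1-\theta}\|d\|^2,\qquad\Psi_\theta(L)\le2H(\lambda).$$

*(ii) There is a Fritz John multiplier for which the negative spectrum of $L$ on $N$ consists of eigenvalues $-\mu_j$, counted with multiplicity, and*

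$$\sum_j\mu_j^2\le2\sum_j\psi(\mu_j)\le4H(\lambda)\le4\log m. \tag{7.1}$$

*(iii) For every $r\ge1$ there is a Fritz John multiplier with $\frac1r\sum_jL(y_j,y_j)\ge-e(m,r)$ for all orthonormal critical directions $y_1,\dots,y_r$.*

*(iv) Suppose that for some $0<\gamma\le1$ every $x\in D$ has a multiplier with $L(x,x)\ge\gamma\|x\|^2$. Then every $d\in D$ has a multiplier with $L(d,d)\ge0$ whose Hessian has index at most $36\gamma^{-2}\log m$ on $N$.*

**Proof:** Use the model of Proposition 5.2. The linear functionals $(z,\eta)\mapsto2g_k'z+\eta_k$ are linearly independent. Hence a multiplier of the model with finite $\sigma$ has

$$l_f=2\lambda_1g_1',\qquad l_g=2\sum_{k\ge2}\lambda_kg_k',\qquad\sigma=-M_\lambda(d,d).$$

Moreover $l_h$ vanishes on $\ker h'$, so $l_h=2w^*h'$ with $w^*=\frac12l_hR$. If $\lambda$ were zero, the whole tuple would vanish by (2.1). Thus $(\lambda,w^*)$ is a Fritz John multiplier. Now Theorem 2.1 gives (i), and Theorem 2.2 with $d=0$ gives (iii).

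For (ii) apply Theorem 2.1 with $d=0$ and $\theta=1$. Since $\Psi_1(L)<\infty$, the spectral subspace of $L|_N$ for $[-1,-a]$ is finite dimensional for each $a>0$. Inserting eigenvectors in (2.6) gives (7.1).

Part (iv) is Theorem 6.1 (iii) with $\rho=0$. qed

**Remark.** For $\theta=0$, part (i) is [10, Theorem 9.3] in the present setting. For finite dimensional $W$, ARUTYUNOV [3] gives for each $d\in D$ a multiplier with $L(d,d)\ge0$ and index at most $m-1$ on $N$. This yields only $\sum\mu_j^2\le m-1$. In (7.1) the linear bound becomes logarithmic, and for fixed $\gamma$ part (iv) does the same for the index itself.

## 8. Three examples

All three examples have the form

$$\text{minimize } cs\quad\text{subject to}\quad\tfrac12B_i(y,y)\le s,\quad i=1,\dots,\nu. \tag{8.1}$$

Here $c>0$, $s\in\mathbb R$, and $y$ lies in a Euclidean space. The forms $B_i$ have norm at most 1 and satisfy $\max_iB_i(y,y)\ge0$.

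The origin is optimal, the Mangasarian–Fromovitz condition holds, and $m=\nu+1$. The critical directions are the vectors $(0,y)$. The Hessians are $L=\frac c{1+c}B_\pi$, where $\pi$ runs through the probability vectors in $\mathbb R^\nu$. Since Theorem 7.1 (i)–(iii) are special cases of Theorems 2.1 and 2.2, the examples apply to those theorems as well.

**Example 1: the function $\psi$ is best possible.** Let $\omega:[0,1]\to\mathbb R_+$ be continuous and convex with $\omega(0)=0$. Suppose every problem (8.1) has a multiplier with $\sum_j\omega(\mu_j)\le2\log m$. We show, by the standard random covering argument, that $\omega\le\psi$.

Fix $0<\delta<1$ and $0<a<\frac12$, and put $\alpha=(1-\delta)/2$. Let $P$ be a uniformly distributed orthogonal projection of rank $k=\lfloor\alpha n\rfloor$ in $\mathbb R^n$. For a unit vector $y$, the variable $\|Py\|^2$ has the beta distribution with parameters $k/2$ and $(n-k)/2$. Let $p_n$ be the probability that it is at least $\frac12+a$. Stirling's formula, applied to the beta density, gives

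$$-\frac2n\log p_n\to\Phi(\tfrac12+a),\qquad\Phi(t)=\alpha\log\frac\alpha t+(1-\alpha)\log\frac{1-\alpha}{1-t}.$$

The unit sphere has an $a/2$-net with at most $(1+4/a)^n$ points. Take $\nu=\lfloor np_n^{-1}\log(1+4/a)\rfloor+1$ independent copies $P_i$ of $P$. Then $(1+4/a)^ne^{-\nu p_n}<1$. So for some choice of the $P_i$, every point $y$ of the net has $\max_i\|P_iy\|^2\ge\frac12+a$. Consequently $\max_i\|P_iy\|^2\ge\frac12$ on the whole sphere.

Thus the forms $B_i=2P_i-I$ are admissible in (8.1), and $\operatorname{tr}B_i\le-\delta n$. Take $c=n$. Every multiplier then has $\sum_j\mu_j\ge\delta n^2/(n+1)$. Since $\omega$ is convex and nondecreasing, Jensen's inequality gives

$$\omega\Big(\frac{\delta n}{n+1}\Big)\le\frac2n\log(\nu+1).$$

Letting $n\to\infty$ and then $a\to0$, we obtain $\omega(\delta)\le\Phi(\frac12)=\psi(\delta)$.

Since $\psi(\delta)\sim\delta^2/2$ as $\delta\to0$, the constant 4 in $\sum\mu_j^2\le4\log m$ is also best possible.

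**Example 2: the right side of (2.5) is needed.** Let $c=1$ and $y=(y_0,y')\in\mathbb R\times\mathbb R^n$. Take the $2n+1$ forms

$$B_0(y,y)=\frac{y_0^2}{4n}-\|y'\|^2,\qquad B_{\pm j}(y,y)=\pm y_0y_j-\frac{y_0^2}{2n},\quad j=1,\dots,n .$$

If $B_0(y,y)<0$, then $|y_j|>|y_0|/(2n)$ for some $j\ge1$, and one of $B_{\pm j}(y,y)$ is nonnegative. So the forms are admissible.

Let $d$ be the direction with $y=(1,0)$. Then $L(d,d)\ge0$ forces $\pi_0\ge\frac23$. Hence $L\preceq-\frac13I$ on the $n$-dimensional subspace $y_0=0$. For fixed $\theta>0$ and large $n$,

$$\Psi_\theta(L)\ge n\,\psi(\min\{\theta,\tfrac13\})>2\log(2n+2).$$

So no multiplier satisfies both $\sigma\le0$ and (2.6).

**Example 3: the exponent of $r$ in (2.7) is best possible.** Let $c=1$, let $n\ge8$ be a power of two, and add the constraints $y\ge0$ to (8.1). Their multipliers vanish, the critical cone is $\{0\}\times\mathbb R^n_+$, and $\max_iB_i\ge0$ is needed only on $\mathbb R^n_+$.

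Let $w_1=(1,\dots,1),w_2,\dots,w_n$ be the rows of a Hadamard matrix. For $i\ge2$ define forms of norm at most 1 by

$$2B_{\pm i}(y,y)=\pm\sum_jw_{ij}y_j^2+\frac1n\Big(\sum_jy_j\Big)^2-\tfrac12n^{-1/3}\|y\|^2 .$$

Let $y\ge0$ be a unit vector, and put $p=(y_j^2)$ and $t=\|p\|_2$. Parseval's identity gives $\sum_{i\ge2}(w_i\cdot p)^2=nt^2-1$. Hence $\max_{i\ge2}|w_i\cdot p|\ge t-n^{-1/2}$. Hölder's inequality gives $(\sum_jy_j)^2\ge t^{-2}$. By the arithmetic-geometric mean inequality,

$$2\max B_{\pm i}(y,y)\ge t+\frac1{nt^2}-\tfrac32n^{-1/3}\ge\big(3\cdot4^{-1/3}-\tfrac32\big)n^{-1/3}>0 .$$

So the origin is optimal. The rows $w_i$, $i\ge2$, have sum zero. Therefore every multiplier satisfies, on the coordinate vectors $e_j$,

$$\frac1n\sum_jL(e_j,e_j)=\frac14\Big(\frac1n-\tfrac12n^{-1/3}\Big)\le-\frac{n^{-1/3}}{16}.$$

Here $m=3n-1$ and $r=n$. Thus $e(m,r)$ cannot be replaced by $\mathrm{const}\cdot(\log2m)^ar^{-b}$ with $b>\frac13$, whatever $a$ is. On the subspace $N$, in contrast, (7.1) gives the error $2(r^{-1}\log m)^{1/2}$. We do not claim that the constant or the logarithmic factor in $e(m,r)$ is optimal.

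## 9. Summary of the conditions

In each row $x_0$ is optimal, and the forms are normalized by (2.3) or (5.1).

| Setting | Statement | Source | Remark |
|---|---|---|---|
| (P) with a quadratic model | (2.5) and $\Psi_\theta(A_\lambda)\le2H(\lambda)$ | Theorem 2.1 | Contains [10, Theorem 2.1]; $\psi$ is best possible |
| The same, with $b_k=0$ | Averages over $r$ orthonormal directions of $D$ are at least $-e(m,r)$ | Theorem 2.2 | The exponent of $r$ is best possible |
| Differentiable (P), $h'$ onto, (6.2) | Both estimates, with $\log m$ for $H(\lambda)$ and an added error $\rho$ | Theorem 6.1 | General cones |
| (MP) under (S) | $\sum\mu_j^2\le4\log m$ on $N$ | Theorem 7.1 (ii) | The constant 4 is best possible |
| (MP) under (S), margin $\gamma$ | $L(d,d)\ge0$ and index at most $36\gamma^{-2}\log m$ on $N$ | Theorem 7.1 (iv) | For every critical $d$ |
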